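# A Short Proof of the Training Error Bound for InfoBoost

Claude

*Autonomous unpublished manuscript*

**Abstract**

*InfoBoost* is Aslam's variant of AdaBoost in which each weak hypothesis receives one weight for its negative predictions and another for the rest. We give a short, self-contained proof of its training error bound in the original setting: weak hypotheses with range $[-1,+1]$ and Aslam's log-odds weights. The proof uses one straight line, which is both a chord of the exponential update and a tangent to the unit circle. This line also explains the choice of weights and yields the one-round comparison with AdaBoost's bound. Our argument is shorter than the original. Its inequalities are known, however, and we do not claim that it is simpler than the best proof that can be assembled from earlier work.

## 1 Introduction

A boosting algorithm builds an accurate classifier by calling a weak learner on a sequence of reweighted training sets and taking a vote. In Freund and Schapire's *AdaBoost* [3], and in its confidence-rated form due to Schapire and Singer [8], each weak hypothesis votes with a single weight. Aslam's *InfoBoost* [1] lets the weight depend on the sign of the prediction. His main result bounds the training error, for hypotheses with range $[-1,+1]$ and log-odds weights, by a product with one explicit factor per round.

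In this paper, we prove that result at full strength and without appeal to any lemma about boosting. The original derivation replaces the exponential by a chord, differentiates to find the weights, and substitutes them back. A separate concavity argument then compares the outcome with AdaBoost. We observe that the chord is tangent to the unit circle, and read all of these conclusions off the tangent. The whole proof of the error bound consists of Equations 1, 3 and 4 below.

The gain is one of economy rather than method. Our counting step is that of [3, 8], and our pointwise inequality appears in Nock and Nielsen [6]. We therefore fall short of a proof that improves on *every* known ingredient. Section 3.5 says what has been removed and what has not.

## 2 Motivation

Consider the examples on which a weak hypothesis $h$ makes a nonnegative prediction, and suppose that their margins $u=y\,h(x)$ have mean $3/5$. InfoBoost gives these predictions the weight $\ln 2$, so before normalization the mass of each example is multiplied by $2^{-u}$. We want to know how much mass can remain.

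| $u$ | $-1$ | $0$ | $3/5$ | $+1$ |
|---|---|---|---|---|
| update $2^{-u}$ | $2$ | $1$ | $\approx 0.66$ | $1/2$ |
| line $(5-3u)/4$ | $2$ | $5/4$ | $4/5$ | $1/2$ |
| circle $\sqrt{1-u^2}$ | $0$ | $1$ | $4/5$ | $0$ |

*Figure 1: The line meets the update at both endpoints and touches the circle at the mean margin.*

The update is convex, so on $[-1,+1]$ it lies below the line in Figure 1. The average of a linear function is its value at the mean, and there the line touches the circle. Thus at most $\sqrt{1-(3/5)^2}=4/5$ of the mass remains, however the margins are distributed. The general case is no harder.

## 3 InfoBoost

The algorithm is restated in Figure 2. We write $\mathrm{error}(H)$ for the fraction of training examples that $H$ misclassifies. A tie $f(x)=0$ may be broken in any way, or counted as a mistake.

> **Input:** $(x_1,y_1),\dots,(x_m,y_m)$ with $x_i\in\mathcal X$ and $y_i\in\{-1,+1\}$.
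>
> Start from the uniform distribution $D_1$. In round $t=1,\dots,T$:
>
> 1. Run the weak learner on $D_t$ to obtain $h_t:\mathcal X\to\mathbb R$.
> 2. Pick real weights $\alpha_t[-1]$ and $\alpha_t[+1]$. The vote $g_t(x)$ is $\alpha_t[-1]\,h_t(x)$ if $h_t(x)<0$, and $\alpha_t[+1]\,h_t(x)$ otherwise.
> 3. Set $D_{t+1}(i)=D_t(i)\,e^{-y_ig_t(x_i)}/Z_t$, where $Z_t=\sum_j D_t(j)\,e^{-y_jg_t(x_j)}$.
>
> **Output:** $H=\mathrm{sign}(f)$, where $f=g_1+\dots+g_T$.

*Figure 2: Aslam's InfoBoost [1].*

### 3.1 Analysis

A misclassified example has $y_if(x_i)\le 0$. Multiplying its $T$ updates together gives

$$
D_{T+1}(i)\prod_{t=1}^T Z_t\;=\;\frac{e^{-y_if(x_i)}}{m}\;\ge\;\frac1m. \tag{1}
$$

Sum this over the misclassified examples, whose total mass under $D_{T+1}$ is at most one. The result is the first of Aslam's two theorems.

**Theorem 1** *For any real-valued weak hypotheses and any real weights,*

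$$\mathrm{error}(H)\le\prod_{t=1}^T Z_t.$$

### 3.2 Bounding $Z_t$

From now on, each $h_t$ has range in $[-1,+1]$. Round $t$ divides the examples into two *sides*: side $-1$, where $h_t(x_i)<0$, and side $+1$, where $h_t(x_i)\ge0$. Let $r_t[b]$ be the mean of the margin $u=y_ih_t(x_i)$ under $D_t$, conditioned on side $b$. A side of mass zero contributes nothing to $Z_t$, and for it we put $r_t[b]=0$. Aslam's weights are

$$
\alpha_t[b]=\frac12\ln\frac{1+r_t[b]}{1-r_t[b]}. \tag{2}
$$

They are real, as the algorithm requires, exactly when $|r_t[b]|<1$.

Fix a round and a side of positive mass, and drop the indices. Equation 2 says that $e^{\pm\alpha}=(1\pm r)/\sqrt{1-r^2}$. In other words, the convex function $e^{-\alpha u}$ agrees at $u=\pm1$ with the line

$$
\ell_r(u)=\frac{1-ru}{\sqrt{1-r^2}}.
$$

It therefore lies below that line on $[-1,+1]$. Averaging over the side, where $u$ has mean $r$, we get

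$$
\mathrm E\big[e^{-\alpha u}\big]\;\le\;\mathrm E\big[\ell_r(u)\big]\;=\;\ell_r(r)\;=\;\sqrt{1-r^2}. \tag{3}
$$

Since $Z_t$ is the mean of the update factor over both sides,

$$
Z_t\;\le\;\Pr_{D_t}[h_t<0]\sqrt{1-r_t[-1]^2}\;+\;\Pr_{D_t}[h_t\ge0]\sqrt{1-r_t[+1]^2}. \tag{4}
$$

Together with Theorem 1, this proves the main result of [1].

**Theorem 2** *If every $h_t$ has range in $[-1,+1]$ and InfoBoost uses the real weights given by Equation 2, then*

$$
\mathrm{error}(H)\le\prod_{t=1}^T\Big(\Pr_{D_t}[h_t<0]\sqrt{1-r_t[-1]^2}+\Pr_{D_t}[h_t\ge0]\sqrt{1-r_t[+1]^2}\Big).
$$

The proof is now complete, and nothing below is needed for it.

### 3.3 Comparison to AdaBoost

For $|\rho|<1$, the line $\ell_\rho$ is the tangent to the upper unit semicircle at $u=\rho$. Indeed, the unit vectors $(\rho,\sqrt{1-\rho^2})$ and $(u,\sqrt{1-u^2})$ have inner product at most one, which says that

$$
\sqrt{1-u^2}\;\le\;\ell_\rho(u)\qquad(-1\le u\le 1), \tag{5}
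$$

with equality only at $u=\rho$. Two further conclusions of [1] follow.

First, every real weight equals $\frac12\ln\frac{1+\rho}{1-\rho}$ for exactly one $\rho\in(-1,1)$. The chord of its update is $\ell_\rho$, so the argument of Section 3.2 bounds the mean update on a side by $\ell_\rho(r)$. By Equation 5, this bound is smallest exactly when $\rho=r$. Thus Equation 2 minimizes the chord bound. For hypotheses with range $\{-1,+1\}$ the chord bound is exact, and these weights minimize $Z_t$ itself.

Second, fix $D_t$ and $h_t$. Let $p[b]$ be the mass of side $b$, and let $\bar r=\sum_b p[b]\,r[b]$ be the overall mean margin. AdaBoost uses the single tangent $\ell_{\bar r}$ on both sides, whereas InfoBoost chooses the best tangent for each. By Equation 5,

$$
\sum_b p[b]\sqrt{1-r[b]^2}\;\le\;\sum_b p[b]\,\ell_{\bar r}(r[b])\;=\;\ell_{\bar r}(\bar r)\;=\;\sqrt{1-\bar r^2}.
$$

The right-hand side is AdaBoost's bound on $Z_t$ [8]. As in [1], this compares upper bounds for one round on a common distribution, and not the errors of two complete runs.

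### 3.4 Infinite Weights

If $r_t[b]=\pm1$, then Equation 2 gives an infinite weight and Figure 2 is undefined. This happens for the one-sided hypotheses studied by Hatano and Warmuth [4]. Theorem 2 remains true under the following conventions:

- The earliest infinite vote on $x$ decides $H(x)$, with $\infty\cdot 0=0$.
- Examples on a side of infinite weight contribute zero to $Z_t$ and have mass zero from then on.
- The algorithm stops if no mass remains.

To see this, note that every example of positive mass on such a side has $u=r_t[b]$, since $|u|\le1$. Its vote is therefore infinite and correct. It is also the example's first infinite vote, since the example still had mass. So an example that loses its mass is classified correctly, and if no mass remains the error is zero.

Otherwise, every misclassified example has met only finite weights, and Equation 1 holds for it. Equation 4 also holds, because a side of infinite weight contributes zero to both the left and the right.

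### 3.5 Comparison to Earlier Proofs

Equation 1 is Freund and Schapire's counting argument [3], written with the normalizers of Schapire and Singer [8]. Bounding an exponential by its chord goes back at least to Hoeffding [5], and it is also the basis of the analyses in [1, 3, 8].

The closest work is that of Nock and Nielsen. The inequality $e^{-\alpha u}\le\ell_r(u)$ is a rearrangement of their Lemma 2 in [6], where it is used for a booster with a linear update. The link between tangents to a concave function and expected losses belongs to the theory of proper scoring rules; see Savage [7] and, for the boosting loss, Buja, Stuetzle and Shen [2].

Relative to [1], we have removed the two partial derivatives, the solution of the resulting equations, the substitution into the bound, and the separate concavity argument. In their place are a check at $u=\pm1$ and the tangent inequality of Equation 5. Theorem 2 needs only the former.

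We have not removed the product of updates or the convexity of the exponential. A reader who combined [8] with the lemma of [6], one side at a time, would reach essentially the proof given here.

## 4 Conclusions

We have given a short proof of Aslam's training error bound for weak hypotheses with range $[-1,+1]$ and log-odds weights, and have extended it to infinite weights under the conventions of Section 3.4. The bound, the choice of weights and the one-round comparison with AdaBoost all come from a single tangent to the unit circle. We do not know a simpler proof that avoids either the counting step or the chord.
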